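# The Optimal Risk of Calibrated Regression for Priors of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated principal component regression (CPCR) summarizes one fold of the data in a prior and calibrates that prior on a second fold. We determine the best risk of any such procedure when the dimension $p$ is proportional to the sample size and the summary is an arbitrary message of $bp^2$ nats. At this scale a fold can describe a positive fraction of its principal components. For a Gaussian linear model with arbitrary designs, we show that every procedure is matched by a centered Tikhonov step with a matrix penalty. For orthogonally invariant designs, and for the classical spiked model, we obtain the exact limiting risk for every $b$ as a variational formula involving a spherical integral. For small $b$, a prior with two variance levels is optimal to first order, and its retained subspace weights the principal components by a ridge-type filter. The leading components receive additional mass at high noise but not at low noise. For large $b$, we find the exact exponential rate at which the cost of splitting vanishes.

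## 1 INTRODUCTION

When covariates outnumber samples, regression depends on prior structure. Principal component regression (PCR) takes that structure from the leading sample eigenvectors and ignores the signal elsewhere. Wu, Zhu, Cao and Shi (2025) repair the resulting truncation bias by splitting the sample. Their method, CPCR, fits PCR on one fold and uses the fit as the center of a Tikhonov penalty on the other. They then swap the folds and average, and they compute the limiting risk in a spiked model with a known signal subspace.

The basic operation in CPCR is to compress one fold into a prior that the other fold calibrates. Their analysis evaluates one way of doing this. It leaves open whether a Tikhonov step is the right way to use a prior, whether principal components are the right thing to put in it, and how much accuracy the compression must cost.

These questions are most interesting for summaries of order $p^2$ nats. Storing $r$ components to fixed precision takes order $rp$ nats, so this is the size of a PCR fit of proportional rank. It is also the size of the fold itself at fixed precision. The whole transition from passing one vector to pooling the data therefore takes place at this scale.

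The main obstacle is the lower bound. Given a long message, the coefficient vector follows a complicated mixture of Gaussians, which a nonlinear calibration could exploit. The usual extremal inequality points the wrong way, because a Gaussian is the *hardest* law to estimate among those with a given covariance. We show that a few posterior draws from the first fold let the second fold linearize any calibration rule, at almost no cost in risk.

Our contributions are as follows.

1. We prove a finite-sample theorem, valid for arbitrary designs and test covariances, that reduces every calibration rule to a centered Tikhonov step (Theorem 1).
2. We find the exact optimal risk for every budget $bp^2$, together with a procedure that attains it (Theorem 2).
3. We describe the optimal prior explicitly for small $b$ and identify the role of principal components in it (Theorems 3 and 4). For large $b$ we determine the excess risk up to constant factors (Theorem 5).

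### 1.1 Related Works

**Principal components and spectral filters.** Green and Romanov (2024) derive the limiting risk of PCR with estimated components. Lecoiu et al. (2026), Lu et al. (2026) and Kim et al. (2026) compare or optimize spectral filters of the full sample. We optimize over all procedures, subject to a limit on what passes between the folds.

**Regression under information constraints.** Dobriban and Sheng (2020) compute the exact risk of weighted averages of local ridge estimators. Braverman et al. (2016) bound estimation rates under limited communication. Quadratic lower bounds on communication or memory appear in Arjevani and Shamir (2015), Dagan et al. (2019) and Sharan et al. (2019). These identify $p^2$ as the relevant order, but do not give the risk at that order. Zhu and Lafferty (2014) obtain an exact tradeoff in the Gaussian sequence model, where there is no design to describe. To our knowledge, Theorem 2 is the first exact tradeoff for regression at the quadratic scale. At $b=0$ our procedure reduces to the moment matching used in Bayesian online learning (Opper, 1998).

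**Spherical integrals and other tools.** We use the limit theorems of Guionnet and Zeitouni (2002) and Guionnet and Maïda (2005). Our cost function $\mathcal I$ is the rate function of Belinschi et al. (2022) for the diagonal of a randomly rotated matrix. Lemma 3 is a version of the small-rank additivity of Collins and Śniady (2007). The duality for $J$ is the one used by Honda and Takemura (2010), and the codebook follows Shannon (1959). Theorem 1 combines Stein's identity with Maurey's sampling argument (Pisier, 1981). Revealing a little side information to simplify a posterior is in the spirit of Montanari (2008).

## 2 PROBLEM FORMULATION

The folds are $D_k=(X_k,y_k)$ for $k=1,2$, where $X_k\in\mathbb R^{p\times n_k}$ and
$$y_k=X_k^\top\gamma^*+\epsilon_k,\qquad \gamma^*\sim N(0,\Gamma/p),\qquad \epsilon_k\sim N(0,\sigma^2I).\tag{1}$$
The variables $\gamma^*,X_1,X_2,\epsilon_1,\epsilon_2$ are independent, and $\Gamma\succ0$ and $\sigma>0$ are known. For a test covariance $\Sigma$, the prediction risk is $\mathcal R(\hat\gamma)=\mathbb E(\hat\gamma-\gamma^*)^\top\Sigma(\hat\gamma-\gamma^*)$.

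**Definition 1.** A *calibration procedure with budget $B$* consists of a message $M=M(D_1,\omega)$ taking at most $e^B$ values and an estimator $\hat\gamma(M,D_2,\omega)$. Here $\omega$ is an independent shared seed, and both maps are arbitrary measurable functions. We write $\mathcal R_p^*(B)$ for the infimum of the risk over these procedures.

The first two steps of CPCR, with the first fit rounded, form such a procedure. Theorem 1 needs only (1). The other results use the following model.

**Assumption 1.** We have $\Gamma=\Sigma=I$, and $\sigma$ is fixed. The matrix $X_2$ has independent $N(0,1)$ entries, and $n_2/p\to\alpha_2\in(0,\infty)$. The law of $X_1$ is invariant under left multiplication by orthogonal matrices, and $\mathbb E\|X_1\|_F^2=O(p^2)$. The spectral distribution of $X_1X_1^\top/p$ converges weakly in probability to a compactly supported law that is not a point mass.

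This allows the first fold to have an anisotropic covariance in a uniformly random orientation. In the *Gaussian case*, $X_1$ has independent $N(0,1)$ entries and $n_1/p\to\alpha_1\in(0,\infty)$.

**The spiked model.** Consider the Gaussian version of the model of Wu et al. (2025) with isotropic background. Thus $\Sigma=U\Sigma_sU^\top+\Pi_V$ and $\operatorname{Cov}(\gamma^*)=\kappa\Pi_U+(1-\kappa)\Pi_V$, where $U$ is known and has rank $r=o(p)$. Normalize the background signal by $(1-\kappa)(p-r)=1$.

This model has the same limiting optimal risk as the Gaussian case. For the lower bound, place $U^\top\gamma^*$ and $U^\top X_k$ in the seed. For the upper bound, project the $r$ signal covariates out of each fold, which leaves the Gaussian case with $n_k-r$ samples in dimension $p-r$. Then estimate $U^\top\gamma^*$ by PCR, which adds $O(r/p)$ to the risk.

## 3 METHOD

Fix a probability measure $\mu$ on $[0,1]$ and a diagonal matrix $W_0$ whose entries are its quantiles. Before seeing the data, draw a codebook $W_j=O_jW_0O_j^\top$, $1\le j\le N$, using independent Haar orthogonal matrices $O_j$.

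**Step 1: center.** On the first fold, compute
$$\Psi=\Big(\Gamma^{-1}+\frac{X_1X_1^\top}{p\sigma^2}\Big)^{-1},\qquad \gamma^{\rm init}=\frac{\Psi X_1y_1}{p\sigma^2}.$$
The posterior given $D_1$ is $N(\gamma^{\rm init},\Psi/p)$. When $\Gamma=I$, the eigenvectors of $\Psi$ are the sample principal components. The leading components correspond to the smallest eigenvalues of $\Psi$.

**Step 2: penalty.** Select the codeword $W$ that minimizes (3) below. Pass its index and $\gamma^{\rm init}$ to the second fold.

**Step 3: calibration.** Minimize $\sigma^{-2}\|y_2-X_2^\top\gamma\|^2+p(\gamma-\gamma^{\rm init})^\top W^{-1}(\gamma-\gamma^{\rm init})$. The solution, which is defined for all $W\succeq0$, is
$$\hat\gamma_W=\gamma^{\rm init}+WX_2(X_2^\top WX_2+p\sigma^2I)^{-1}(y_2-X_2^\top\gamma^{\rm init}).\tag{2}$$

Put $S=X_2X_2^\top/(p\sigma^2)$. The error of (2) is $(I+WS)^{-1}(\gamma^{\rm init}-\gamma^*)$ plus a linear function of $\epsilon_2$. Its risk given $D_1$ is therefore affine in $\Psi$, and it equals the Bayes risk when $\Psi=W$. Under Assumption 1 this conditional risk is
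$$e_p(W)+\tfrac1p\operatorname{tr}[A_W(\Psi-W)],\tag{3}$$
where
$$e_p(W)=\tfrac1p\mathbb E\operatorname{tr}[(I+WS)^{-1}W],\qquad A_W=\mathbb E[(I+SW)^{-1}(I+WS)^{-1}].$$

To transmit $\gamma^{\rm init}$, clip its coordinates to $[-p,p]$ and round them to multiples of $1/p$. This takes $O(p\log p)$ nats and changes the risk by $o(1)$, since $\|A_W\|$ is bounded (Section A). The rest of the budget determines $N$.

## 4 ANALYSIS OF THE OPTIMAL RISK

### 4.1 Risk Analysis of Calibration Procedures

We write $I(\cdot\,;\cdot)$ for mutual information and $\mathcal R(\cdot\mid X_2)$ for the risk conditional on $X_2$.

**Theorem 1 (Tikhonov calibration suffices).** *Assume (1), with arbitrary laws for $X_1$ and $X_2$. Fix a message $M$ with budget $B$ and an integer $L\ge1$. There is a matrix $W\succeq0$, computed from $D_1$ and auxiliary randomness, such that*
$$I(D_1;W)\le B+L\,I(D_1;\gamma^*),$$
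*and such that for every estimator $\hat\gamma(M,D_2,\omega)$ and every test covariance $\Sigma$,*
$$\mathcal R(\hat\gamma_W\mid X_2)\le\Big(1+\frac\chi L\Big)\mathcal R(\hat\gamma\mid X_2),\qquad \chi=1+\frac{\|X_2^\top\Gamma X_2\|}{p\sigma^2}.$$

In the proportional regime, $I(D_1;\gamma^*)=O(p)$ and $\chi=O_P(1)$. Both losses are then negligible for $1\ll L\ll p$. The matrix $W$ depends on neither the law of $X_2$ nor $\Sigma$, so the conclusion holds under any covariate shift.

Now suppose Assumption 1 holds. Let $\nu$ be the limiting spectral law of $\Psi$. Write $v$ for its mean, $s^2>0$ for its variance, and $\psi_-<\psi_+$ for the extreme points of its support. To each law $\mu$ on $[0,1]$, with quantile function $q_\mu$, we attach a risk and a cost.

**Risk of a spectrum.** Let $e(\mu)$ be the unique solution in $[0,1]$ of
$$e=F_\mu(e):=\int\frac{x}{1+a(e)x}\,d\mu(x),\qquad a(e)=\frac{\alpha_2}{\sigma^2+e}.\tag{4}$$
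Uniqueness holds because $F_\mu$ is concave and $F_\mu(0)>0$ unless $\mu=\delta_0$. It follows that $e(\mu)$ is weakly continuous in $\mu$.

**Cost of a spectrum.** Let $Q_p$ be diagonal with entries $q_\nu((i-\frac12)/p)$. For a bounded function $h$ on $(0,1)$, let $H_p$ be diagonal with entries the averages of $h$ over the intervals $((i-1)/p,i/p)$. With $O$ Haar orthogonal, define
$$\mathcal H(h)=\lim_{p\to\infty}\frac1{p^2}\log\mathbb E\exp\{p\operatorname{tr}(H_pOQ_pO^\top)\},\qquad \mathcal I(\mu)=\sup_h\Big\{\int_0^1hq_\mu-\mathcal H(h)\Big\}.\tag{5}$$
The supremum is over bounded nondecreasing $h$. The function $\mathcal H$ is the limit of the Harish-Chandra–Itzykson–Zuber integral, identified by Guionnet and Zeitouni (2002).

**Theorem 2 (Exact optimal risk).** *Under Assumption 1, let $B_p/p^2\to b\in[0,\infty)$ and $B_p/(p\log p)\to\infty$. Then*
$$\mathcal R_p^*(B_p)\longrightarrow\mathcal R^*(b):=\min\{e(\mu):\mathcal I(\mu)\le b\}.\tag{6}$$
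*The method of Section 3, run with a minimizer $\mu$, attains this limit.*

The curve starts at $e_0:=e(\delta_v)$, and the Bayes risk of the pooled data tends to $e(\nu)$. In the Gaussian case with $\alpha_1+\alpha_2<1$, these two values approach $(1-\alpha_1)(1-\alpha_2)$ and $1-\alpha_1-\alpha_2$ as $\sigma\to0$. For equal folds with $p=1.2(n_1+n_2)$ they are about $0.34$ and $0.17$.

### 4.2 Implications of the Formula

**Small budgets.** Put $a_0=a(e_0)$ and $\vartheta=\alpha_2e_0^2/(\sigma^2+e_0)^2$. Since $\vartheta=F_{\delta_v}'(e_0)$, concavity gives $\vartheta<1$. Define
$$\Delta(x)=\frac{a_0(x-v)^2}{(1+a_0v)^2(1+a_0x)},\qquad J(x)=\frac12\max_t\int\log\big(1+t(x-\psi)\big)\,d\nu(\psi).\tag{7}$$
In $J$ we take $x\in(\psi_-,\psi_+)$, and $t$ ranges over the values for which $1+t(x-\psi)\ge0$ on the support of $\nu$. The function $\Delta(x)$ measures the benefit of describing one direction of posterior variance $x$, and $pJ(x)$ is its cost. Their ratio extends continuously to $x=v$.

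**Theorem 3 (Two-level priors).** *Under Assumption 1, as $b\to0$,*
$$\mathcal R^*(b)=e_0-\frac{b}{1-\vartheta}\max_x\frac{\Delta(x)}{J(x)}+o(b).$$
*For $x\ne v$, let $\mu_\varrho=\varrho\delta_x+(1-\varrho)\delta_{x'}$, with $x'$ chosen so that the mean is $v$. As $\varrho\to0$,*
$$\mathcal I(\mu_\varrho)\le\varrho J(x)+o(\varrho),\qquad e(\mu_\varrho)=e_0-\frac{\varrho\Delta(x)}{1-\vartheta}+o(\varrho).$$
*Hence, if $x\ne v$ maximizes $\Delta/J$, a penalty $W=x\Pi+x'(I-\Pi)$ with a projection $\Pi$ of rank about $bp/J(x)$ is optimal to first order. In the Gaussian case with $\alpha_1\le1/2$, every maximizer differs from $v$.*

The condition $\alpha_1\le1/2$ holds in the overparameterized regime with equal folds. There, an optimal prior does single out a low-dimensional subspace, as PCR does. The next result describes that subspace.

**The role of principal components.** Let $(\psi_i,u_i)$ be the eigenpairs of $\Psi$. The *profile* of a projection $\Pi$ of rank $r$ is the probability measure $\mathbb E[r^{-1}\sum_i\|\Pi u_i\|^2\delta_{\psi_i}]$. The leading principal subspace has profile $\delta_{\psi_-}$ in the limit of small relative rank.

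Let $t_x$ be the maximizer in (7) and $g_x(\psi)=1+t_x(x-\psi)$. The first-order condition gives $\int d\nu/g_x\le1$, with equality unless $g_x$ vanishes at an endpoint $\psi_\pm$. Let $\xi_x$ be the measure $d\nu/g_x$, with any missing mass placed at that endpoint.

**Theorem 4 (The optimal cutoff is soft).** *Let Assumption 1 hold and fix $x\ne v$. Take limits as $p\to\infty$ and then $\varrho\to0$. Let $\Pi$ be a projection of rank $\lfloor\varrho p\rfloor$, computed from $D_1$, that takes at most $\exp\{(J(x)+o(1))\varrho p^2\}$ values. If the penalty $x\Pi+x'(I-\Pi)$ has risk at most $e(\mu_\varrho)+o(\varrho)$, then the profile of $\Pi$ converges to $\xi_x$.*

*In the Gaussian case with $\alpha_1,\alpha_2<1$, let $x$ maximize $\Delta/J$. If $\sigma$ is sufficiently small, then $\xi_x=d\nu/g_x$. If $\sigma$ is sufficiently large, then $\xi_x$ also has an atom at $\psi_-$.*

The theorem applies to the priors of Theorem 3. As a function of the sample eigenvalue, the weight $1/g_x$ is a ratio of two affine functions, like a ridge filter. It is positive on the whole spectrum, so the retained subspace is never the leading principal subspace.

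**Large budgets.** No finite $b$ recovers the pooled risk.

**Theorem 5 (Cost of splitting).** *In the Gaussian case, put $\beta=1-(1-\alpha_1)_+^2$. There are constants $0<c<C$, depending on $\alpha_1,\alpha_2,\sigma$, such that for all $b\ge0$,*
$$c\,e^{-4b/\beta}\le\mathcal R^*(b)-e(\nu)\le C\,e^{-4b/\beta}.$$

## 5 DISCUSSION AND CONCLUSION

The Tikhonov step of CPCR loses nothing once its penalty may be a matrix. Its first step can be improved: the center should be the ridge fit, and the remaining budget should describe the uncertainty of that fit. Formula (6) gives the exact value of that description.

Our lower bound concerns one transfer between folds. It applies to each calibrated estimator of CPCR, but not to their average. The explicit formula requires orthogonal invariance, and all results concern least squares with known model parameters. The optimal codebook is exponentially large, and we do not know an efficient replacement.

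# Supplementary Materials

Section A states the known results that we use. Section B proves four lemmas on spherical integrals, and Section C proves the theorems. We write $\mu_W$ for the spectral distribution of $W$. The constants $c,C>0$ may change from line to line.

## A RANDOM MATRIX THEORY

**Deterministic equivalent.** Let $0\preceq W\preceq I$. Since $0\preceq(I+WS)^{-1}W\preceq I$, we have $\|(I+WS)^{-1}\|\le1+\|S\|$, and so $\|A_W\|\le C$. The penalty $W'$ is optimal when $\Psi=W'$, so (3) gives
$$e_p(W')\le e_p(W)+\tfrac1p\operatorname{tr}[A_W(W'-W)].\tag{8}$$
In particular, $e_p$ is uniformly Lipschitz in operator norm.

Apply the theorem of Silverstein and Bai (1995) to $W^{-1}+S$. It gives $e_p(W)\to e(\mu)$ whenever $\mu_W\to\mu$ and the spectrum of $W$ stays away from zero. Lipschitz continuity and compactness then give
$$\sup_{0\preceq W\preceq I}|e_p(W)-e(\mu_W)|\to0.\tag{9}$$

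**Full-rank integrals** (Guionnet and Zeitouni, 2002). Let $H_p,Q_p$ be uniformly bounded real diagonal matrices with convergent spectral distributions, and let $U$ be Haar unitary. Then
$$k(t)=\lim_{p\to\infty}p^{-2}\log\mathbb E\exp\{pt\operatorname{tr}(H_pUQ_pU^*)\}$$
exists and depends only on $t$ and the two limiting laws. For Haar orthogonal matrices, the corresponding limit is $k(2t)/2$.

**Rank-one integrals** (Guionnet and Maïda, 2005). Let $\phi$ be continuous, and let $u$ be uniform on the unit sphere. Suppose the spectral law of a symmetric matrix $T_p$ converges to the image of $\nu$ under $\phi$, and its extreme eigenvalues converge to the extremes of the support of that image. Then
$$\frac1p\log\mathbb E e^{pu^\top T_pu}\to\mathcal L[\phi]:=\min_w\Big\{w-\frac12\int\log(1+2w-2\phi)\,d\nu\Big\},\tag{10}$$
where $w$ is constrained by $1+2w-2\phi\ge0$ on the support of $\nu$.

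**Duality.** For a probability measure $\xi$ on the support of $\nu$ and a function $g\ge0$,
$$\mathrm{KL}(\nu\|\xi)\ge\int\log g\,d\nu+1-\int g\,d\xi.$$
Equality holds when $\xi$ is $d\nu/g$ plus a measure on $\{g=0\}$. Take for $g$ the optimizers in (7) and (10). Their first-order conditions give
$$2J(x)=\min_{\xi\text{ of mean }x}\mathrm{KL}(\nu\|\xi),\qquad \mathcal L[\phi]=\max_\xi\Big\{\int\phi\,d\xi-\tfrac12\mathrm{KL}(\nu\|\xi)\Big\}.$$
Thus $J$ is convex, and for real $z$,
$$\ell(z):=\mathcal L[z(\psi-v)]=\sup_x\{z(x-v)-J(x)\}.\tag{11}$$

Let $m_3$ be the third central moment of $\nu$. Taylor expansion in (7) yields
$$J(x)=\frac{(x-v)^2}{4s^2}-\frac{m_3(x-v)^3}{6s^6}+O((x-v)^4),\qquad \ell(z)=s^2z^2+o(z^2).\tag{12}$$
Taking $t=1/(2(\psi_\pm-x))$ in (7) shows that $J(x)\to\infty$ as $x\to\psi_\pm$. Hence $\Delta/J$ attains its maximum.

**Poincaré inequality** (Anderson et al., 2010, Section 4.4). In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$. Consider a density on $SO(d)$ whose logarithm has Hessian of norm at most $d/16$. For large $d$, the Bakry–Émery criterion gives $\operatorname{Var}f\le C\operatorname{Lip}(f)^2/d$ under this density.

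## B ADDITIONAL LEMMAS

**Lemma 1 (Probability of a good codeword).** *Let $h$ be bounded and nondecreasing. Let $H_p$ be uniformly bounded symmetric matrices whose spectral laws converge to the law of $h$, and put $Y=p^{-1}\operatorname{tr}(H_pOQ_pO^\top)$. Suppose $b>0$ and $\mathcal I(\mu)\le b$. For each $\varepsilon>0$ there is $b'<b$ such that, for large $p$,*
$$\mathbb P\Big(Y\ge\int hq_\mu-\varepsilon\Big)\ge e^{-b'p^2}.$$

*Proof.* We first show that the convex function $K(t)=\mathcal H(th)$ is differentiable for $t>0$. Let $h_i$ and $q_i$ be the ordered eigenvalues of $H_p$ and $Q_p$. By continuity we may assume that each list has distinct entries.

By the Harish-Chandra formula, the unitary integral equals $t^{-p(p-1)/2}\det(e^{pth_iq_j})$ times a factor independent of $t$. The function
$$e^{-pt^2\sum_ih_i^2/2}\det(e^{pth_iq_j})$$
is proportional to the transition density, from $(q_j)$ to $(th_i)$ in time $1/p$, of Brownian motion killed on leaving the cone of increasing vectors (Karlin and McGregor, 1959). Transition densities killed on a convex set are log-concave (Brascamp and Lieb, 1976).

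Passing to the limit, $k(t)+\frac12\log t-\frac12t^2\int h^2$ is concave. Since $k$ is convex, its derivative has no jumps. So $K(t)=k(2t)/2$ is continuously differentiable.

Put $\rho(t)=tK'(t)-K(t)$. This function is continuous and tends to zero as $t\downarrow0$. Under the law tilted by $e^{tp^2Y}$, differentiability of $K$ gives $Y\to K'(t)$ in probability. Undoing the tilt,
$$\mathbb P(Y\ge K'(t)-\varepsilon/2)\ge e^{-(\rho(t)+o(1))p^2}.$$
Since $t\int hq_\mu-K(t)\le b$, we have $K'(t)\ge\int hq_\mu-(b-\rho(t))/t$.

If $\rho<b$ everywhere, take $t$ large. Otherwise take $t$ just below the first solution of $\rho(t)=b$. In both cases $\rho(t)<b$ and $(b-\rho(t))/t\le\varepsilon/2$, which proves the claim. ∎

**Lemma 2 (Small tilts).** *Let $H,Q$ be diagonal $d\times d$ matrices with $\|H\|\le\delta\le1/64$, $\|Q\|\le1$ and $\operatorname{tr}Q=0$. For large $d$,*
$$\log\mathbb E e^{d\operatorname{tr}(HOQO^\top)}\le\frac{d^2}{d-1}\operatorname{tr}(H^2)\Big(\frac{\operatorname{tr}Q^2}d+C\delta\Big).$$

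*Proof.* We may take $O\in SO(d)$. Put $T=OQO^\top$, and for $t\in[0,1]$ let $\mathbb E_t$ denote expectation under the tilt $e^{td\operatorname{tr}(HT)}$. The Hessian of the exponent has norm at most $4d\delta$, so the Poincaré inequality applies.

Let $i,j,l$ be distinct. Integration by parts along rotations in the planes $(i,j)$ and $(j,l)$ gives
$$\mathbb E_t[T_{ii}-T_{jj}]=2td(h_i-h_j)\,\mathbb E_tT_{ij}^2,\tag{13}$$
$$\mathbb E_t[T_{ij}^2-T_{il}^2]=2td(h_j-h_l)\,\mathbb E_t[T_{ij}T_{il}T_{lj}].$$
Sum the second identity over $l\notin\{i,j\}$. With $r_i=\sum_{l\ne i}\mathbb E_tT_{il}^2$, we obtain
$$(d-1)\mathbb E_tT_{ij}^2-r_i=2td\,\mathbb E_t[T_{ij}(TGT)_{ij}]$$
for a diagonal matrix $G$ with $\|G\|\le2\delta$.

By sign symmetry, $T_{ij}$ has mean zero. The two factors on the right have Lipschitz constants $C$ and $C\delta$, so the Poincaré inequality bounds the right side by $C\delta$ in absolute value. Exchanging $i$ and $j$ gives $|r_i-r_j|\le C\delta$. Since $\sum_ir_i\le\operatorname{tr}Q^2$, it follows that
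$$(d-1)\mathbb E_tT_{ij}^2\le d^{-1}\operatorname{tr}Q^2+C\delta.$$

Finally, (13) and $\operatorname{tr}T=0$ give $\mathbb E_t\operatorname{tr}(HT)=t\sum_{i,j}(h_i-h_j)^2\mathbb E_tT_{ij}^2$. Use $\sum_{i,j}(h_i-h_j)^2\le2d\operatorname{tr}H^2$, multiply by $d$, and integrate over $t$. ∎

**Lemma 3 (Few directions).** *Fix a continuous $\phi$ and a bound $z_0$. There is a function $\eta(\varrho)$, tending to zero with $\varrho$, with the following property. For each small $\varrho$, all large $p$, all $r\le\varrho p$ and all $|z_i|\le z_0$,*
$$\Big|\log\mathbb E\exp\Big\{p\sum_{i\le r}z_i(O\phi(Q_p)O^\top)_{ii}\Big\}-p\sum_{i\le r}\mathcal L[z_i\phi]\Big|\le rp\,\eta(\varrho).$$

*Proof.* Given the first $i-1$ rows of $O$, the next row is uniform on the unit sphere of their orthogonal complement. Integrating it gives a rank-one integral for a compression of $z_i\phi(Q_p)$ of codimension at most $\varrho p$.

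Consider any sequence of such compressions with $p\to\infty$, $\varrho\to0$ and $z_i$ convergent. By Cauchy interlacing, it satisfies the hypotheses of (10). Hence the error in (10) tends to zero uniformly over the compressions and over $|z_i|\le z_0$, as $p\to\infty$ and then $\varrho\to0$. Now integrate the $r$ rows in reverse order. ∎

**Lemma 4 (Approximate additivity).** *We have $\mathcal I(\mu)\ge c\int(x-v)^2d\mu$ for every $\mu$. Moreover, as $\|h\|_2\to0$ with $\|h\|_\infty$ bounded,*
$$\mathcal H(h)-v\int h\le\int\ell(h)+o(\|h\|_2^2).$$

*Proof.* For the first claim, take $h=\delta(q_\mu-v)$ in (5), with $\delta$ a small constant, and apply Lemma 2.

For the second, fix a small $\delta>0$ and call the index $i$ large if the entry $h_i$ of $H_p$ satisfies $|h_i|>\delta$. The fraction of large indices is at most $\varrho=\|h\|_2^2/\delta^2$. Condition on the corresponding rows of $O$. By interlacing, the compression of $Q_p$ to their complement has spectral mean $v+O(\varrho)$ and variance $s^2+O(\varrho)$ for large $p$.

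Apply Lemma 2 to this compression after centering it. The logarithm of the conditional integral of $\exp\{p\sum_{i\text{ not large}}h_i((OQ_pO^\top)_{ii}-v)\}$ is at most
$$p\big(s^2+O(\delta+\varrho)\big)\sum_{i\text{ not large}}h_i^2+O(p^2\varrho\|h\|_2).$$
Lemma 3 bounds the contribution of the large indices by $p\sum_{i\text{ large}}\ell(h_i)+p^2\varrho\,\eta(\varrho)$.

Use (12) for the indices that are not large, and use Jensen's inequality in the form $p^{-1}\sum_i\ell(h_i)\le\int\ell(h)$. The claim follows on letting $p\to\infty$, then $\|h\|_2\to0$, and then $\delta\to0$. ∎

## C MAIN THEOREMS

### C.1 Proof of Theorem 1

Write $m=\gamma^{\rm init}$. Given $D_1$, draw $\gamma^1,\dots,\gamma^L$ from $N(m,\Psi/p)$, independently of each other and of everything else. Set
$$Z=(\omega,M,\gamma^1,\dots,\gamma^L),\qquad W=\mathbb E[\Psi\mid Z].$$
The draws are conditionally independent, and each pair $(D_1,\gamma^j)$ has the law of $(D_1,\gamma^*)$. Therefore
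$$I(D_1;Z\mid\omega,M)\le L\,I(D_1;\gamma^*).\tag{14}$$
Together with $I(D_1;\omega,M)\le B$, this proves the information bound.

By diagonalizing $\Sigma$, it suffices to compare squared errors in a fixed direction $u$. Let $\varphi(y)=u^\top\hat\gamma(M,(X_2,y),\omega)$. Condition on $(D_1,X_2,\omega)$ and let $R$ be the conditional mean squared error of $\varphi(y_2)$, which we may assume finite. The residual $\tilde y=y_2-X_2^\top m$ is then centered Gaussian, with covariance
$$\Omega=X_2^\top\Psi X_2/p+\sigma^2I,\qquad\|\Omega\|\le\sigma^2\chi.$$

*Linearization.* Put $\tau=\Omega^{-1}\mathbb E[\varphi(y_2)\tilde y]$. Then $\tau^\top\tilde y$ is the $L^2$ projection of $\varphi(y_2)-u^\top m$ onto the linear functions of $\tilde y$. The conditional mean of $u^\top(\gamma^*-m)$ given $\tilde y$ lies in that space. By Pythagoras, $u^\top m+\tau^\top\tilde y$ has error at most $R$.

*Estimating the slope.* The vector $\tau$ depends on all of $D_1$, but it can be estimated from $Z$. With $\epsilon\sim N(0,\sigma^2I)$, define
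$$G(\gamma)=\sigma^{-2}\,\mathbb E_\epsilon\big[(\varphi(X_2^\top\gamma+\epsilon)-u^\top\gamma)\,\epsilon\big].$$
This function is determined by $(\omega,M,X_2)$. Since $\mathbb E[\epsilon_2\mid\tilde y]=\sigma^2\Omega^{-1}\tilde y$, we have $\mathbb EG(\gamma^*)=\tau$. Bessel's inequality gives $\mathbb E\|G(\gamma^*)\|^2\le R/\sigma^2$.

Let $\hat\tau=L^{-1}\sum_jG(\gamma^j)$. Under the conditioning, it has mean $\tau$ and is independent of $(\gamma^*,\epsilon_2)$. The error of $u^\top m+\hat\tau^\top\tilde y$ is therefore at most
$$R+\mathbb E(\hat\tau-\tau)^\top\Omega(\hat\tau-\tau)\le(1+\chi/L)R.$$

*The best linear rule.* Now condition only on $(Z,X_2)$, which determines $\hat\tau$. The vector $\gamma^*-m$ has second moment $W/p$ and is independent of $\epsilon_2$. The vector $\tau'$ that minimizes $\mathbb E[(u^\top(\gamma^*-m)-\tau'^\top\tilde y)^2\mid Z,X_2]$ is thus
$$(X_2^\top WX_2+p\sigma^2I)^{-1}X_2^\top Wu.$$
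It yields $u^\top\hat\gamma_W$, whose error is consequently no larger than that of $u^\top m+\hat\tau^\top\tilde y$. Taking expectations given $X_2$ completes the proof. ∎

### C.2 Proof of Theorem 2

The function $\mathcal I$ is a supremum of weakly continuous functions, and $\mathcal I(\delta_v)=0$ by Jensen's inequality. So the minimum in (6) is over a nonempty compact set.

By invariance, the matrix $O$ of ordered eigenvectors of $\Psi$ can be taken Haar distributed. We adjoin to $D_1$ the independent randomness needed to choose it. Put $\Psi^\circ=OQ_pO^\top$. Then $\mathbb E\|\Psi-\Psi^\circ\|_F^2=o(p)$.

**Lower bound.** Take any sequence of procedures, and let $Z$ and $W$ be as in Section C.1 with $L=\lceil\sqrt p\rceil$. By Jensen's inequality, $I(D_1;\gamma^*)=\frac12\mathbb E\log\det\Psi^{-1}=O(p)$. Because $M$ is a function of $(D_1,\omega)$,
$$\mathrm{KL}(P_{D_1\mid Z}\|P_{D_1})=\log\frac1{P(M\mid\omega)}+\mathrm{KL}(P_{D_1\mid Z}\|P_{D_1\mid\omega,M}).$$
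The first term exceeds $B_p+p$ with probability at most $e^{-p}$. By (14), the second has mean $O(p^{3/2})$. The left side is therefore at most $(b+o_P(1))p^2$.

Fix a bounded nondecreasing $h$. Let $H$ have the eigenvalues of $H_p$ and the eigenvectors of $W$, in matching order. Then $p^{-1}\operatorname{tr}(HW)=\int hq_{\mu_W}$. The entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$, applied given $Z$, yields
$$p\operatorname{tr}(H\,\mathbb E[\Psi^\circ\mid Z])\le(b+o_P(1))p^2+(\mathcal H(h)+o(1))p^2.$$
Replacing $\Psi^\circ$ by $\Psi$, we get
$$\int hq_{\mu_W}-\mathcal H(h)\le b+o_P(1).\tag{15}$$

Fix $\varepsilon>0$. Every $\mu$ in the compact set $\{e(\mu)\le\mathcal R^*(b)-\varepsilon\}$ has $\mathcal I(\mu)>b$. This set is thus covered by finitely many open sets of the form $\{\int hq_\mu-\mathcal H(h)>b+\delta\}$ with $\delta>0$. By (15), $\mu_W$ avoids it with probability tending to one. Equations (3) and (9) now give
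$$\mathcal R(\hat\gamma_W)=\mathbb Ee_p(W)\ge\mathcal R^*(b)-o(1).$$
Finally, $\mathcal R(\hat\gamma_W\mid X_2)\le1$, and $\chi=1+\|S\|\le C$ with probability tending to one. Theorem 1 therefore gives $\mathcal R(\hat\gamma)\ge\mathcal R(\hat\gamma_W)-o(1)$.

**Upper bound.** If $b=0$, Lemma 4 shows that the minimizer is $\delta_v$. For $W=vI$ the matrix $A_W$ is scalar, so the expectation of (3) converges to $e(\delta_v)$.

Let $b>0$ and $\mathcal I(\mu)\le b$. After paying for the center, $\log N=(b-o(1))p^2$. Put $H_p=-A_{W_0}$. We may pass to a subsequence along which its spectral law converges, with quantile function $h$. The trace rearrangement inequality gives
$$p^{-1}\operatorname{tr}(H_pW_0)\le\int hq_\mu+o(1).$$
Since $A_{W_j}=O_jA_{W_0}O_j^\top$, the variables $Y_j=-p^{-1}\operatorname{tr}(A_{W_j}\Psi^\circ)$ are independent copies of $Y$ in Lemma 1. Hence $\max_jY_j\ge\int hq_\mu-\varepsilon$ with probability tending to one.

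For the selected codeword, (3) equals
$$e_p(W_0)-\max_jY_j+p^{-1}\operatorname{tr}(H_pW_0)+o_P(1)\le e(\mu)+\varepsilon+o_P(1).$$
The conditional risk is bounded, and $\varepsilon$ is arbitrary. Taking expectations completes the proof. ∎

### C.3 Proof of Theorem 3

Constant functions $h$ in (5) show that $\mathcal I(\mu)<\infty$ forces $\mu$ to have mean $v$. With $f(x)=x/(1+a_0x)$, we have
$$\Delta(x)=f(v)+f'(v)(x-v)-f(x).$$
Thus $\Delta$ is convex, and $e_0-F_\mu(e_0)=\int\Delta\,d\mu$ for every $\mu$ of mean $v$. The mean value theorem applied to (4) gives
$$e_0-e(\mu)=\frac{1+o(1)}{1-\vartheta}\int\Delta\,d\mu\qquad\text{as }\mu\to\delta_v.\tag{16}$$

**No spectrum has a better slope.** Let $c_*=\max\Delta/J$, and suppose $\mathcal I(\mu)\le b$. Lemma 4 gives $\int(x-v)^2d\mu=O(b)$. Choose $h=\Delta'(q_\mu)/c_*$. This function is bounded and nondecreasing, and $\|h\|_2^2=O(b)$.

By (11), the bound $J\ge\Delta/c_*$ and the convexity of $\Delta$, we have pointwise
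$$\ell(h)\le h\,(q_\mu-v)-\Delta(q_\mu)/c_*.$$
Lemma 4 then gives
$$b\ge\int hq_\mu-\mathcal H(h)\ge c_*^{-1}\int\Delta\,d\mu-o(b).$$
With (16), this shows $\mathcal R^*(b)\ge e_0-c_*b/(1-\vartheta)-o(b)$.

**Two levels attain the slope.** The formula for $e(\mu_\varrho)$ follows from (16).

The finite-$p$ expression defining $\mathcal H$ is convex and symmetric in the entries of $H_p$. Averaging $h$ over each of the two level sets of $q_{\mu_\varrho}$ therefore cannot decrease the objective in (5). Adding a constant to $h$ leaves the objective unchanged. Consequently,
$$\frac{\mathcal I(\mu_\varrho)}\varrho\le\sup_{z\in\mathbb R}\{z(x-v)-\ell_\varrho(z)\},\qquad\ell_\varrho(z)=\frac{\mathcal H(z\mathbf 1_{(0,\varrho)})}\varrho-zv.$$
By Lemma 3, the convex functions $\ell_\varrho$ converge pointwise to $\ell$. Since $x$ lies in $(\psi_-,\psi_+)$, equation (11) shows that $z(x-v)-\ell(z)\to-\infty$ as $|z|\to\infty$. The suprema therefore converge, and their limit is at most $J(x)$. Optimizing over $x\ne v$ gives the matching upper bound on $\mathcal R^*(b)$.

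**The maximizer.** In the Gaussian case with $\alpha_1\le1/2$, the variable $Y=1-\psi\ge0$ vanishes with $\nu$-probability at least $1/2$. The Cauchy–Schwarz inequality gives $\theta:=\mathbb EY^2/(\mathbb EY)^2\ge2$ and $\mathbb EY^3\ge(\mathbb EY^2)^2/\mathbb EY$. Hence
$$-m_3\ge(\mathbb EY)^3(\theta-1)(\theta-2)\ge0.$$
By (7) and (12), $\Delta/J$ has a strictly negative derivative at $v$, so $v$ is not a maximizer. ∎

### C.4 Proof of Theorem 4

**The profile.** Let $\xi$ be a limit point of the profiles, with mean $\bar x$. It is carried by the support of $\nu$.

By symmetry, $A_W=\lambda_1\Pi+\lambda_2(I-\Pi)$ with deterministic $\lambda_1,\lambda_2$. By (8) and (9), the pair $(\varrho\lambda_1,(1-\varrho)\lambda_2)$ converges as $p\to\infty$ to the gradient of the smooth function $(x,x')\mapsto e(\varrho\delta_x+(1-\varrho)\delta_{x'})$. Differentiating (4) shows that $\lambda_1-\lambda_2\to(f'(x)-f'(v))/(1-\vartheta)$. By (3), the risk is
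$$e(\mu_\varrho)+\varrho\,\frac{f'(x)-f'(v)}{1-\vartheta}(\bar x-x)+o(\varrho).$$
The function $f'$ is strictly decreasing, and $t_x$ has the sign of $x-v$. The assumed risk bound thus gives $t_x(x-\bar x)\le0$, that is, $\int g_x\,d\xi\le1$.

For continuous $\phi$, bound $\exp\{p\operatorname{tr}(\Pi\phi(\Psi^\circ))\}$ by its sum over all possible values of $\Pi$. Jensen's inequality and Lemma 3 give
$$\int\phi\,d\xi\le J(x)+\mathcal L[\phi].$$
Take $\phi=(1-g_x-\varepsilon g)/2$, where $g>0$ is continuous and $\varepsilon>0$, and bound $\mathcal L[\phi]$ by choosing $w=0$ in (10). Since $2J(x)=\int\log g_x\,d\nu$, we obtain
$$1-\int g_x\,d\xi+\int\log(1+\varepsilon g/g_x)\,d\nu\le\varepsilon\int g\,d\xi.$$
Letting $\varepsilon\to0$ shows that $\int g_x\,d\xi=1$. Dividing by $\varepsilon$ and again letting $\varepsilon\to0$ shows that $\xi\ge d\nu/g_x$. The difference of these measures integrates $g_x$ to zero, so it is carried by $\{g_x=0\}$. Hence $\xi=\xi_x$.

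**The atom.** In the Gaussian case with $\alpha_1<1$, the law $\nu$ has an atom at $\psi_+=1$, so $g_x(\psi_+)>0$. The first-order condition in (7) shows that $\xi_x$ has an atom at $\psi_-$ exactly when
$$x<x_c:=\psi_-+\Big(\int\frac{d\nu(\psi)}{\psi-\psi_-}\Big)^{-1}.$$

Let $\sigma\to0$. Then $\nu\to\alpha_1\delta_0+(1-\alpha_1)\delta_1$ and $x_c\to0$. Equation (4) gives $a_0v/(1+a_0v)\le\alpha_2<1$, and we also have $a_0\ge\alpha_2/(1+\sigma^2)$. So $\Delta$ stays bounded, and the value of $\Delta/J$ at $v$ stays away from zero. For $x\le x_c$, the choice $t=-1/(2x)$ in (7) gives
$$2J(x)\ge(1-\alpha_1)\log\frac1{2x_c}-\log2\to\infty.$$
Thus no maximizer lies below $x_c$.

Let $\sigma\to\infty$, and change variables to $z=\sigma^2(1-x)$. The function $J$ is unaffected by an affine change applied to both $x$ and $\nu$. The new law is the image of the Marchenko–Pastur law of mean $\alpha=\alpha_1$ under $\lambda\mapsto\lambda/(1+\lambda/\sigma^2)$, a map that tends to the identity in $C^1$.

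The Marchenko–Pastur law has upper edge $\lambda_+=(1+\sqrt\alpha)^2$ and R-transform $\alpha/(1-t)$. The threshold therefore tends to $z_c=\alpha+\sqrt\alpha$, and $J$ tends locally uniformly to the $C^1$ function
$$J_\infty(z)=\begin{cases}\frac12\big(z-\alpha-\alpha\log(z/\alpha)\big),&0<z\le z_c,\\[2pt] J_\infty(z_c)+\frac12\log\dfrac{\lambda_+-z_c}{\lambda_+-z},&z_c<z<\lambda_+.\end{cases}$$
After multiplication by a constant, $\Delta/J$ converges uniformly to $(z-\alpha)^2/J_\infty(z)$. Near the mean this follows from (12), which holds uniformly in the new variables. Near the endpoints it follows from the monotonicity and divergence of $J$.

On $(0,z_c]$ we have $J_\infty''(z)=\alpha/(2z^2)$, which has a negative derivative. Taylor's formula with integral remainder shows that $(z-\alpha)^2/J_\infty(z)$ has a positive derivative there, including at $z_c$. Its maximum is therefore attained only beyond $z_c$. For large $\sigma$, every maximizer satisfies $x<x_c$. ∎

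### C.5 Proof of Theorem 5

**Reduction to quantizing $\Psi$.** Let $Z$ be a finite-valued function of $X_1$, and put $W=\mathbb E[\Psi\mid Z]$. For $a\in[a(1),a(0)]$, the function $f_a(x)=x/(1+ax)$ satisfies $c\le-f_a''\le C$ on $[0,1]$. Traces of convex functions are convex. Conditional Jensen's inequality therefore gives
$$\operatorname{tr}f_a(W)-\mathbb E[\operatorname{tr}f_a(\Psi)\mid Z]\asymp\mathbb E[\operatorname{tr}\Psi^2\mid Z]-\operatorname{tr}W^2=\mathbb E[\|\Psi-W\|_F^2\mid Z].$$
Take $a=a(e)$ with $e=e(\mu_W)$. The left side divided by $p$ is then $e-F_\nu(e)+o_P(1)$. By concavity of $F_\nu$, the ratio $(e-F_\nu(e))/(e-e(\nu))$ lies between $F_\nu(0)/e(\nu)$ and $1$. With (9), we conclude that, up to additive $o(1)$ terms,
$$\mathcal R(\hat\gamma_W)-e(\nu)\asymp p^{-1}\mathbb E\|\Psi-W\|_F^2.\tag{17}$$

Put $r=\min(n_1,p)$ and $d=r(r+1)/2+r(p-r)$, so that $d=(\beta/2+o(1))p^2$.

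**Upper bound.** The matrix $I-\Psi$ is a positive semidefinite contraction of rank at most $r$. Projections of rank $r$ have an $\varepsilon$-net of size $(C/\varepsilon)^{r(p-r)}$ in operator norm (Szarek, 1982). Adding a volumetric net of symmetric contractions on each range gives a net of size $(C/\varepsilon)^d$ for $\Psi$.

Let $Z$ be the nearest net point, with $\varepsilon=C'e^{-2b/\beta}$. This fits the budget when $C'$ is large, and (17) gives the upper bound. If $\varepsilon>1$, the bound is trivial.

**Lower bound.** By averaging, some fixed codebook attains the limit in Theorem 2. Let $Z$ be the selected index. Replacing the codeword by $W=\mathbb E[\Psi\mid Z]$ does not increase the risk, by (3) and (8). It remains to bound the right side of (17) from below.

Put $T=X_1X_1^\top/p$, and let $T_{11}$ be its leading $r\times r$ block. With probability tending to one,
$$\|T\|\le C,\qquad|\log\det T_{11}|\le Cp.\tag{18}$$
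The first $r$ rows of $T$ contain $d$ free entries. The block $pT_{11}$ is Wishart, and given $T_{11}$, the remaining $p-r$ columns of these rows are independent $N(0,T_{11}/p)$. The Wishart density and Stirling's formula bound the joint density of the $d$ entries by $(C\sqrt p)^d$ on the event (18).

Suppose two matrices $T$ satisfy (18), and their matrices $\Psi$ lie in one Frobenius ball of radius $\varepsilon\sqrt p$. By the resolvent identity, they differ by at most $C\varepsilon\sqrt p$ in Frobenius norm. A ball of that radius in $\mathbb R^d$ has volume at most $(C\varepsilon/\sqrt p)^d$. Thus, for every fixed $W$,
$$\mathbb P\big(\|\Psi-W\|_F\le\varepsilon\sqrt p\text{ and (18) holds}\big)\le(C\varepsilon)^d.$$
Take $\varepsilon=c'e^{-2b/\beta}$ with $c'$ small, and sum over the at most $e^{B_p}$ values of $W$. It follows that $\|\Psi-W\|_F^2\ge\varepsilon^2p$ with probability tending to one. Equation (17) completes the proof. ∎
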